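\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Sharp Regret Bounds for AdaTerm under Gradient Outliers and Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training data often produce aberrant gradients, and the AdaTerm optimizer resists them by fitting the location, scale and degrees of freedom of a Student's t-distribution online. Its published regret bound, however, requires bounded observed gradients and grows at least like $T^{3/2}$. In this paper, we replace that bound with a sharp one. For every fixed choice of hyperparameters, the worst-case regret of AdaTerm on a cube is $\Theta(\min\{T,\sqrt T+Q+K\sqrt T/\ln T\})$, where $Q$ bounds the squared variation of the true gradients and $K$ gradients are replaced by arbitrary vectors. Without corruption, the upper bound holds on every compact convex set under the original assumptions. We then prove $O(\sqrt T)$ expected regret for a smooth convex loss on a box under symmetric noise that need not have a mean. This covers Gaussian noise, Cauchy noise, and Student's t noise with any number of degrees of freedom other than two. Neither result uses AMSGrad or a decay factor tending to one.
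\end{abstract}

\begin{keyword}
Regret bound \sep Robust optimization \sep Student's t-distribution \sep Heavy-tailed noise
\end{keyword}
\end{frontmatter}

\section{Introduction}

Adam~\cite{adam} and its relatives, such as AdaBelief~\cite{adabelief}, summarize past gradients by exponential moving averages (EMAs). An EMA is linear in its inputs, so one sufficiently large observation can dominate it for the rest of training. To avoid this, Ilboudo, Kobayashi and Matsubara~\cite{adaterm} proposed AdaTerm, which weights each gradient by its plausibility under a Student's t model and learns all parameters of that model online.

Their main theorem is a regret bound that does not use the AMSGrad modification~\cite{reddi}. They point out that it does not reflect the robustness seen in their experiments, and they ask for an analysis that accounts for noisy gradients and permits a comparison between optimizers. There is also a second difficulty. Although the bound is described as $O(\sqrt T)$, one of its terms always has order at least $T^{3/2}$.

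This paper addresses both points. Its contributions are the following:
\begin{enumerate}
\item A regret bound that improves the original one under the same assumptions and extends to outliers of unlimited size (Theorem~\ref{th:upper});
\item A matching lower bound for all hyperparameters, which also disproves the unconditional $O(\sqrt T)$ rate (Theorem~\ref{th:lower});
\item The order of the number of outliers that AdaTerm tolerates, which separates it from EMA-based optimizers (Corollary~\ref{cor:break});
\item An $O(\sqrt T)$ bound under symmetric noise, including noise with no mean (Theorem~\ref{th:noise}).
\end{enumerate}

\section{Problem statement}

\subsection{Optimization problem}

In round $t$, the optimizer chooses $\theta_t\in\mathcal F\subset\R^d$ and incurs a convex loss $f_t(\theta_t)$. We distinguish the true subgradient $\mu_t\in\partial f_t(\theta_t)$ from the vector $g_t$ that the optimizer observes. The regret and the squared gradient variation are
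\[
R_T=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta^*)\big),\qquad Q_T=\sum_{t=2}^T|\mu_t-\mu_{t-1}|^2 .
\]
Here $\theta^*$ minimizes $\sum_{t\le T}f_t$ over $\mathcal F$, and $|\cdot|$ is the Euclidean norm. A \emph{box} is a product of compact intervals.

\subsection{AdaTerm optimizer}

Fix $\alpha,\epsilon,\unu>0$ and $\beta\in(0,1)$, and put $\gamma=1-\beta$. We write $\nu$ for the normalized degrees of freedom, denoted $\tilde\nu$ in~\cite{adaterm}. The statistics start from $z_\circ=(m_0,v_0,\nu_0)=(0,\epsilon^2\one,\unu+\epsilon)$. Given a state $(m,v,\nu)$ and an input $g$, let
\begin{gather*}
r=g-m,\qquad D=\frac1d\sum_i\frac{r_i^2}{v_i},\qquad \tau=\frac{\gamma\nu}{\nu+D},\qquad w=\max\Big\{\epsilon_f,\frac{\nu+1}{\nu+D}\Big\},\\
\chi=w-\ln w-1,\qquad \Omega_0=\epsilon_f-\ln\epsilon_f,\qquad \Omega=\max\big\{\Omega_0,\ 1+\nu^{-1}-\ln(1+\nu^{-1})\big\}.
\end{gather*}
The machine constant $\epsilon_f\in(0,1/2]$ is treated in~\cite{adaterm} as the smallest possible value of $w$. Since we work in exact arithmetic, we write this floor explicitly. After rearrangement, Algorithm~1 of~\cite{adaterm} reads
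\begin{align}
m'&=m+\tau r,\label{eq:m}\\
v_i'&=(1-\tau)v_i+\tau\big(r_i^2+\max\{\epsilon^2,(r_i^2-Dv_i)/\nu\}\big),\label{eq:v}\\
\nu'&=\nu+\frac\gamma\Omega\Big[\frac{(\nu-\unu)(\nu+2)}{\nu(\nu+1)}+\epsilon-(\nu-\unu-\epsilon)\chi\Big].\label{eq:nu}
\end{align}
As $0\le\chi<\Omega$, the state stays in $\mathcal S=\R^d\times[\epsilon^2,\infty)^d\times[\unu+\epsilon,\infty)$.

Let $(m_t,v_t,\nu_t)$ be the state after input $g_t$. With the learning-rate schedule and weighted projection of the original analysis,
\begin{equation}\label{eq:theta}
\theta_{t+1}=\operatorname*{arg\,min}_{\theta\in\mathcal F}\Big\{\alpha_t\langle m_t,\theta\rangle+\frac12\sum_i\sqrt{v_{t,i}}\,(\theta_i-\theta_{t,i})^2\Big\},\qquad \alpha_t=\frac{\alpha}{\sqrt{t(1-\beta^t)}}.
\end{equation}
The factor $1-\beta^t$ is the bias correction. It may be dropped, since we only use that $\alpha_t$ decreases and has order $t^{-1/2}$. On a box, \eqref{eq:theta} is the coordinatewise projection of $\theta_t-\alpha_t\eta_t$, where $\eta_t=m_t/\sqrt{v_t}$.

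\section{Previous work}

\subsection{The original regret bound}

\subsubsection{Overview}

The regret analysis of the earlier t-momentum~\cite{tadam} follows that of AMSGrad. The main theorem of~\cite{adaterm} avoids AMSGrad by combining the momentum decomposition of Alacaoglu et al.~\cite{alacaoglu} with Young's inequality. For $g_t=\mu_t$, it bounds $R_T$ by a sum of four nonnegative terms, one of which is
\begin{equation}\label{eq:old}
\frac{\underline\tau^2+1-\beta-\underline\tau}{2\underline\tau^2}\sum_{t=1}^{T-1}\frac{D_\infty^2\sqrt t}{\alpha}\sum_i\sqrt{v_{t,i}}.
\end{equation}
Here $D_\infty$ is the $\ell_\infty$ diameter of $\mathcal F$, and $\underline\tau$ is a lower bound on all the weights $\tau_t$.

\subsubsection{Limitations of the original bound}

Since $\underline\tau\le1-\beta$ and $v_{t,i}\ge\epsilon^2$, the term~\eqref{eq:old} is at least $d\epsilon D_\infty^2(T-1)^{3/2}/(3\alpha)$ on every input sequence. It therefore eventually exceeds the trivial $O(T)$ bound. In addition, $\underline\tau\to0$ as a single observed gradient grows, so the bound deteriorates precisely when AdaTerm rejects an outlier.

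\subsection{Analyses of other optimizers}

\subsubsection{Overview}

Reddi et al.~\cite{reddi} showed that periodic linear losses can give Adam linear regret. Heilman and Mohanty~\cite{heilman} extended this to all decay factors, and one of our three lower-bound constructions follows their strategy. Dereich et al.~\cite{symmetry} proved, for a class of quadratic problems, that Adam with fixed decay factors finds the minimizer exactly when the data are symmetric. Recent heavy-tailed analyses of Adam~\cite{pang,liu} assume a finite moment of order greater than one. Under symmetric noise, moment assumptions can be weakened or removed for SGD with a fixed nonlinearity~\cite{jakovetic,armacki}.

For corrupted gradients, methods based on filtering or clipping attain regret of order $\sqrt T+K$, up to logarithms, in closely related models~\cite{vanerven,zhang}. Regret bounds in terms of gradient variation go back to Chiang et al.~\cite{chiang}.

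\subsubsection{Limitations for AdaTerm}

These analyses do not cover \eqref{eq:m}--\eqref{eq:nu}. There, the weight of an observation depends on the state, has no positive lower bound, and involves a variable $\nu$ that may diverge. Even the stability of the statistics has to be proved. We are not aware of a later regret bound for AdaTerm.

\subsection{Contributions}

Table~\ref{tab:summary} compares the guarantees. Our stochastic proof uses several classical tools: the Poisson equation~\cite{bmp}, minorization through controllability~\cite{meyn}, polynomial drift~\cite{jarner}, and moment bounds under negative drift~\cite{pemantle}. The versions needed here are proved in the appendices. The new ingredients are a potential that replaces $\underline\tau$, and the analysis of the adaptive degrees of freedom.

\begin{table}[ht]
\centering
\caption{Regret guarantees for AdaTerm with fixed hyperparameters}\label{tab:summary}
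\begin{tabular}{l|c|c}
\hline\hline
Observed gradients & Bound of~\cite{adaterm} & This paper\\\hline
Exact & order $T^{3/2}$ or larger & $\Theta(\min\{T,\sqrt T+Q\})$\\
$K$ arbitrary outliers (box) & no uniform bound & $\Theta(\min\{T,\sqrt T+Q+K\sqrt T/\ln T\})$\\
Noisy (Assumption~\ref{as:noise}) & not covered & $O(\sqrt T+V_T)$ in expectation\\
\hline\hline
\end{tabular}
\end{table}

\section{Behavior analysis}

Throughout, $c,C>0$ denote constants that may change from line to line. They may depend on the hyperparameters, $d$, $\mathcal F$ and $G$, and in the noisy case on $L$ and the noise law. They do not depend on $T$, $K$, or the particular losses and outliers.

\subsection{Convergence analysis with outliers}

The first assumption is that of~\cite{adaterm}, imposed on the true gradients only.

\begin{assumption}\label{as:basic}
The set $\mathcal F$ is compact and convex, each $f_t$ is convex, and $|\mu_t|\le G$.
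\end{assumption}

Put $A=(1+1/\unu)/\beta$ and $X_*=2+2AG^2/\epsilon^2$. The next two theorems are proved in \ref{ap:upper} and \ref{ap:lower}.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:basic} hold and $T\ge2$. Suppose that $g_t=\mu_t$ except in at most $K$ rounds, in which $g_t$ is arbitrary. Then:
\begin{enumerate}
\item[(a)] $R_T\le C\min\{T,\ \sqrt T+Q_T+K\sqrt T\}$.
\item[(b)] If $\mathcal F$ is a box, then $R_T\le C\min\{T,\ \sqrt T+Q_T+K\sqrt T/\ln T\}$.
\item[(c)] If $\mathcal F$ is a box and each coordinate of $\eta_t$ is clipped to $[-B,B]$ for a fixed $B\ge\sqrt{X_*}$, then $R_T\le C(\sqrt T+Q_T+BK\ln T)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\mathcal F=[-1,1]^d$ and $\theta_1=0$, and fix any hyperparameters and $G>0$. There are $c,T_0>0$ such that, for all $T\ge T_0$, $Q\ge G^2$ and $K\ge0$, some sequence of linear losses with $|\mu_t|\le G$, $Q_T\le Q$ and at most $K$ corrupted rounds gives
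\[
R_T\ge c\min\{T,\ \sqrt T+Q+K\sqrt T/\ln T\}.
\]
\end{theorem}

\begin{corollary}[Tolerated number of outliers]\label{cor:break}
For a fixed convex loss with Lipschitz gradient on a box, AdaTerm has regret $o(T)$ whenever $K=o(\sqrt T\ln T)$. For every $a>0$, a budget of $a\sqrt T\ln T$ outliers can force linear regret on a fixed linear loss. For Adam, AMSGrad and AdaBelief with $\beta_1\in(0,1)$, one outlier can do so.
\end{corollary}

\subsection{Convergence analysis with noise}

When every observation is noisy, $K=T$ and Theorem~\ref{th:upper} gives only the trivial bound. The next result shows that symmetric noise nevertheless averages out.

\begin{assumption}\label{as:noise}
In addition to Assumption~\ref{as:basic}:
\begin{enumerate}
\item $\mathcal F$ is a box. The losses are deterministic, with $L$-Lipschitz gradients bounded by $G$ on $\mathcal F$.
\item $g_t=\nabla f_t(\theta_t)+\xi_t$, where the $\xi_t$ are i.i.d.\ with a positive continuous density satisfying $p(x)=p(-x)$.
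\item One of the following holds.
\begin{itemize}
\item[(LT)] $\E|\xi|^q<\infty$ for some $q>2$.
\item[(HT)] $\E|\xi|^q<\infty$ for some $q>0$, $x^2\Pr(|\xi|>x)\to\infty$ as $x\to\infty$, and $\ln p$ is $C^2$ with bounded first and second derivatives.
\end{itemize}
\end{enumerate}
\end{assumption}

The noise coordinates may be dependent and may have different scales. Nondegenerate Gaussian laws and Student's t laws with more than two degrees of freedom satisfy (LT). Student's t laws with fewer than two, including the Cauchy law, satisfy (HT).

\begin{theorem}\label{th:noise}
Let $V_T=\sum_{t<T}\sup_{\mathcal F}|\nabla f_{t+1}-\nabla f_t|$. Under Assumption~\ref{as:noise}, for every choice of hyperparameters,
\[
\E R_T\le C(\sqrt T+V_T).
\]
Moreover, $\nu_t\to\infty$ almost surely under (LT), whereas $\sup_t\E\nu_t^N<\infty$ for every $N$ under (HT).
\end{theorem}

The proof is in \ref{ap:noise}. Jensen's inequality gives the following consequence.

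\begin{corollary}[Fixed loss]
If also $f_t=f$ for all $t$, then $\E f(T^{-1}\sum_{t\le T}\theta_t)-\min_{\mathcal F}f\le C/\sqrt T$.
\end{corollary}

For Gaussian or (HT) noise, no algorithm has a better order in $T$. This is the usual two-point argument: linear losses with opposite gradients of norm $a/\sqrt T$ generate observation sequences whose Kullback--Leibler divergence is $O(a^2)$.

\subsection{Qualitative explanation}

AdaTerm cannot reject valid gradients indefinitely. A large weight $\tau$ pulls the statistics toward the current gradient, while a small weight multiplies $\prod_iv_i$ by a factor bounded away from one. Lemma~\ref{lem:potential} combines the two effects in a potential that decreases by a fixed amount in either case.

Under noise, the useful property is that $v$ is centered. Translating $m$ and all inputs by the same vector leaves $v$ and $\nu$ unchanged. With symmetric noise, the long-run mean update is thus the true gradient multiplied by a fixed positive diagonal matrix. Under (HT) we show that the statistics mix, because large observations keep reducing $\nu$. Under (LT), $\nu$ diverges and we compare the recursion with its Gaussian limit.

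\section{Discussion}

\subsection{Cost of the centered normalization}

The statistics recover from $k$ outliers within $O(k\ln T)$ rounds. The larger term $K\sqrt T/\ln T$ comes from the normalization. A burst of mutually consistent outliers makes $m$ large and $v$ small, which sends the iterate across the domain. Theorem~\ref{th:upper}(c) shows that clipping the final update removes this effect. Without clipping, AdaTerm tolerates many more outliers than Adam but fewer than the methods of~\cite{vanerven,zhang}.

\subsection{Limitations}

Sharpness refers to $T$, $Q$ and $K$. We have not optimized the dependence on $d$ or $\epsilon$, and the constant in Theorem~\ref{th:noise} is not explicit. That theorem concerns additive i.i.d.\ noise on a box, without simultaneous adversarial corruption. It leaves open the tails between (LT) and (HT), such as the Student's t law with exactly two degrees of freedom. As in the original theorem, the parameters form a single block.

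\section{Conclusion}

We determined the worst-case regret of AdaTerm in terms of the horizon, the gradient variation and the number of outliers. We also showed that it attains the rate $\sqrt T$ under symmetric noise with arbitrarily small tail index, while adapting its degrees of freedom. State-dependent noise and explicit constants are natural next problems.

\begin{thebibliography}{99}\small
\bibitem{adam} D.~P. Kingma, J.~Ba, Adam: A method for stochastic optimization, ICLR, 2015.
\bibitem{adabelief} J.~Zhuang et al., AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients, NeurIPS, 2020.
\bibitem{adaterm} W.~E.~L. Ilboudo, T.~Kobayashi, T.~Matsubara, AdaTerm: Adaptive T-distribution estimated robust moments for noise-robust stochastic gradient optimization, arXiv:2201.06714.
\bibitem{reddi} S.~J. Reddi, S.~Kale, S.~Kumar, On the convergence of Adam and beyond, ICLR, 2018.
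\bibitem{tadam} W.~E.~L. Ilboudo, T.~Kobayashi, K.~Sugimoto, TAdam: A robust stochastic gradient optimizer, arXiv:2003.00179.
\bibitem{alacaoglu} A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, V.~Cevher, A new regret analysis for Adam-type algorithms, ICML, 2020.
\bibitem{heilman} S.~Heilman, S.~Mohanty, On the convergence of Adam, revisited, arXiv:2607.03519.
\bibitem{symmetry} S.~Dereich, T.~Do, A.~Jentzen, P.~von Wurstemberger, Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer, arXiv:2511.06675.
\bibitem{pang} Y.~Pang, The convergence behavior of Adam under heavy-tailed noise, arXiv:2607.27383.
\bibitem{liu} Z.~Liu, Adam converges in nonsmooth nonconvex optimization, arXiv:2606.22326.
\bibitem{jakovetic} D.~Jakovetic et al., Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise, arXiv:2204.02593.
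\bibitem{armacki} A.~Armacki, S.~Yu, D.~Bajovic, D.~Jakovetic, S.~Kar, Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry, arXiv:2410.15637.
\bibitem{vanerven} T.~van Erven, S.~Sachs, W.~M. Koolen, W.~Kot{\l}owski, Robust online convex optimization in the presence of outliers, COLT, 2021.
\bibitem{zhang} J.~Zhang, A.~Cutkosky, Unconstrained robust online convex optimization, arXiv:2506.12781.
\bibitem{chiang} C.-K. Chiang et al., Online optimization with gradual variations, COLT, 2012.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier, P.~Priouret, Adaptive Algorithms and Stochastic Approximations, Springer, 1990.
\bibitem{meyn} S.~Meyn, R.~L. Tweedie, Markov Chains and Stochastic Stability, 2nd ed., Cambridge University Press, 2009.
\bibitem{jarner} S.~F. Jarner, G.~O. Roberts, Polynomial convergence rates of Markov chains, Ann. Appl. Probab. 12 (2002).
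\bibitem{pemantle} R.~Pemantle, J.~S. Rosenthal, Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$, Stochastic Process. Appl. 82 (1999).
\end{thebibliography}

\appendix

\section{Proof of the regret bound with outliers}\label{ap:upper}

\subsection{Preliminary}

A prime denotes the value after one update. Let $\kappa=\min\{1,(1+D)/\nu\}$, and define the following functions of the state:
\begin{gather*}
Y=\sum_i(v_i-\epsilon^2)+A|m|^2,\qquad X=1+Y/\epsilon^2,\\
\Lambda=\ln X-\frac{\beta}{4d}\sum_i\ln\frac{v_i}{\epsilon^2},\qquad \rho=|m/\sqrt v|.
\end{gather*}
Since $1\le v_i/\epsilon^2\le X$, we have $\frac12\ln X\le\Lambda\le\ln X$. We also use repeatedly that
\[
c/(1+D)\le\tau\le\gamma,\qquad \sqrt{dD}\le\rho+|g|/\epsilon,
\]
and the identity
\begin{equation}\label{eq:square}
(m_i')^2=(1-\tau)m_i^2+\tau g_i^2-\tau(1-\tau)r_i^2 .
\end{equation}

\begin{lemma}[Degrees of freedom]\label{lem:nu}
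\leavevmode
\begin{enumerate}
\item[(a)] $\nu'=\nu+a^+-a^-$ with $c\le a^+\le C$ and $0\le a^-\le\nu\min\{\gamma,\chi\}$. Also $\chi\le C\kappa^2$.
\item[(b)] If $D\le1$, then $\nu'\ge\nu+c$. Uniformly in $D\le1$, $\nu'-\nu\to c_\nu:=\gamma(1+\epsilon)/\Omega_0$ as $\nu\to\infty$.
\item[(c)] There is $c_1\in(0,1)$ such that $\nu'\le(1-c_1)\nu$ whenever $\nu$ is large enough and $D\ge2\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1<\Omega\le C$, and $\Omega=\Omega_0$ for large $\nu$. The decomposition in (a) is read from~\eqref{eq:nu}. On $[\epsilon_f,1+1/\unu]$ we have $\chi\le C(w-1)^2$, and $|w-1|\le C\kappa$. If $D\le1$, then $1\le w\le1+1/\nu$ and $\chi\le1/\nu$, so the bracket in~\eqref{eq:nu} is at least $\epsilon$. Its limit follows from $\chi\le C/\nu^2$. In (c), $w\le1/2$ and hence $\chi\ge\ln2-1/2$.
\end{proof}

\begin{lemma}[Recovery potential]\label{lem:potential}
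There is $c_*>0$ such that, for every state and input:
\begin{enumerate}
\item[(a)] $Y'\le(1-\tau)Y+\tau A|g|^2$;
\item[(b)] $\Lambda'\le\Lambda+C+\ln(1+\min\{\nu,|g|^2\})$;
\item[(c)] if $X\ge2+2A|g|^2/\epsilon^2$, then $\Lambda'\le\Lambda-c_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:v}, $\sum_i(v_i'-\epsilon^2)\le(1-\tau)\sum_i(v_i-\epsilon^2)+\tau(1+1/\unu)|r|^2$. Add $A$ times~\eqref{eq:square}, summed over $i$, and use $A(1-\tau)\ge1+1/\unu$. This proves (a), and also $X'\le C(1+|g|^2)X$.

Next, $\tau|r|^2\le\tau dD\max_iv_i\le d\nu\epsilon^2X$, so \eqref{eq:m} and~\eqref{eq:v} give $X'\le C(1+\nu)X$. Together with $v_i'\ge\beta v_i$, these two bounds prove (b).

In case (c), part (a) gives $X'\le(1-\tau/2)X$. Since $v_i'/v_i\ge(1-\tau)(1+\tau r_i^2/v_i)$ and $\tau D=\nu(\gamma-\tau)$,
\[
\sum_i\ln(v_i'/v_i)\ge-d\tau/\beta+\ln\big(1+d\unu(\gamma-\tau)\big).
\]
Thus $\Lambda-\Lambda'\ge\tau/4+\frac\beta{4d}\ln(1+d\unu(\gamma-\tau))$, which has a positive minimum over $\tau\in[0,\gamma]$.
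\end{proof}

\begin{lemma}[Size of the update]\label{lem:rho}
Let $c_0=\beta\epsilon/(2\sqrt d)$. Then:
\begin{enumerate}
\item[(a)] $\rho'\le\beta^{-1/2}\rho+\sqrt d$;
\item[(b)] $(\rho')^2\le\rho^2+|g|^2/(\beta\epsilon^2)$;
\item[(c)] if $\rho\ge1/4$ and $|g|\le c_0\rho$, then $\rho'\le(1-c)\rho$.
\end{enumerate}
In particular, $|g|\le G$ implies $\rho'\le\max\{\rho,C\}$.
\end{lemma}

\begin{proof}
Part (a) follows from $v_i'\ge\max\{\beta v_i,\tau r_i^2\}$. Put $a_i=(m_i')^2/((1-\tau)v_i)$. By \eqref{eq:v} and~\eqref{eq:square},
\[
(\rho')^2\le\sum_i\frac{a_i}{1+\tau r_i^2/v_i},\qquad \sum_ia_i\le\rho^2+\tau\Big(\frac{|g|^2}{\beta\epsilon^2}-dD\Big).
\]
This gives (b). In case (c), $\rho^2/4\le dD\le4\rho^2$, so $\sum_ia_i\le\rho^2$ and $\tau\ge c/\rho^2$. Choose $j$ with $m_j^2/v_j\ge\rho^2/d$. Then $|g_j|\le\beta|m_j|/2$, which implies $a_j\ge\beta^2\rho^2/(4d)$ and $r_j^2/v_j\ge\rho^2/(4d)$. The $j$-th denominator is therefore at least $1+c$, and it reduces the sum by at least $c\rho^2$.
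\end{proof}

\subsection{Bound of the number of irregular rounds}

Call round $t$ \emph{regular} if $g_t=\mu_t$ and $X_{t-1}\le X_*$. Lemma~\ref{lem:potential}(a) then gives $X_t\le X_*$. An \emph{episode} is a maximal interval of irregular rounds. Since $X_0=1$, each episode starts from a state with $X\le X_*$, and its first round is corrupted.

Consider an episode $I$ with $k$ corrupted rounds. As $\nu_t\le CT$, each of them raises $\Lambda$ by at most $C\ln T$. Every other round of $I$ lowers $\Lambda$ by at least $c_*$. Using $\Lambda\ge0$ and Lemma~\ref{lem:rho}, we obtain
\begin{equation}\label{eq:episode}
|I|\le Ck\ln T,\qquad \max_{t\in I}\rho_t\le C\beta^{-k/2}.
\end{equation}
The irregular rounds therefore contribute at most $CK\ln T$ to the regret.

\subsection{Bound of the regular rounds}

In a regular round, $m_t$, $v_t$, $r_t$ and $D_t$ are bounded, so $\tau_t\ge\tau_*$ for a constant $\tau_*>0$. Set $\mu_0=\mu_1$ and
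\[
y_t=\sum_i(v_{t,i}-\epsilon^2)+A|m_t-\mu_t|^2 .
\]
Translate both $m$ and $g$ by $-\mu_t$ and apply Lemma~\ref{lem:potential}(a). This gives
\[
y_t\le(1-\tau_*)\big(\sqrt{y_{t-1}}+\sqrt A\,|\mu_t-\mu_{t-1}|\big)^2\le(1-\tau_*/2)y_{t-1}+C|\mu_t-\mu_{t-1}|^2 .
\]
Also $|r_t|^2\le2y_{t-1}+2|\mu_t-\mu_{t-1}|^2$. There are at most $K+1$ maximal regular intervals, and each starts with bounded $y$. Hence
\begin{equation}\label{eq:ysum}
\sum_{t\ \mathrm{regular}}(y_t+|r_t|^2)\le C(1+K+Q_T).
\end{equation}

Let $\Sigma_t=\operatorname{diag}(\sqrt{v_t})$, $\Delta_t=\theta_{t+1}-\theta_t$ and $E_t=\frac12|\theta_t-\theta^*|^2$. Optimality in~\eqref{eq:theta} means that
\[
\langle\alpha_tm_t+\Sigma_t\Delta_t,\theta-\theta_{t+1}\rangle\ge0\qquad(\theta\in\mathcal F).
\]
In a regular round, the choice $\theta=\theta_t$ gives $|\Delta_t|\le\alpha_t|m_t|/\epsilon\le C\alpha_t$. Now choose $\theta=\theta^*$, and use $\|\Sigma_t-\epsilon I\|\le y_t/(2\epsilon)$ and $\langle\Delta_t,\theta^*-\theta_{t+1}\rangle\le E_t-E_{t+1}$. We get
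\begin{equation}\label{eq:prox}
\langle m_t,\theta_t-\theta^*\rangle\le\epsilon(E_t-E_{t+1})/\alpha_t+C(y_t+\alpha_t).
\end{equation}
Furthermore,
\[
\mu_t-m_t=\frac\beta\gamma(m_t-m_{t-1})+\frac{D_t}{\nu_{t-1}+D_t}\,r_t,
\]
and the last term has norm at most $C|r_t|^2$. On each regular interval, summation by parts bounds $\sum_t\langle m_t-m_{t-1},\theta_t-\theta^*\rangle$ by $C+C\sum_t\alpha_t$.

\subsection{Bound of the regret}

Since $\alpha_t$ decreases, $\sum_{t\le T}(E_t-E_{t+1})/\alpha_t\le C\sqrt T$. Convexity, \eqref{eq:ysum} and~\eqref{eq:prox} now yield
\[
R_T\le C(\sqrt T+Q_T+K\ln T)+\epsilon\sum_{\text{episodes }I}S_I,\qquad S_I=\sum_{t\in I}\frac{E_{t+1}-E_t}{\alpha_t}.
\]
Summation by parts gives $S_I\le C\sqrt T$. With the trivial bound $R_T\le CT$, this proves Theorem~\ref{th:upper}(a).

On a box, $|\Delta_t|\le\alpha_t\rho_t$, so \eqref{eq:episode} also gives $S_I\le C\beta^{-k/2}k\ln T$. If $\beta^{-k/2}\le T^{1/4}$, this is at most $Ck\sqrt T/\ln T$. Otherwise $k\ge c\ln T$, and the same estimate follows from $S_I\le C\sqrt T$. Summing over episodes proves (b).

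In (c), clipping is inactive in regular rounds because $|m_t|/\epsilon\le\sqrt{X_*}$. In an episode it ensures $S_I\le CB|I|\le CBk\ln T$. \qed

\section{Proof of the lower bound}\label{ap:lower}

We use inputs proportional to $\one$. All coordinates then follow the recursion for $d=1$, in which the maximum in~\eqref{eq:v} equals $\epsilon^2$. We describe one coordinate and put $G_0=G/\sqrt d$. It suffices to obtain each of the three terms separately, truncated at $T$.

\subsection{The term $\sqrt T$}

Use slope $0$ up to time $T/2$ and slope $G_0$ afterwards, so that $Q_T=G^2$. In the second half, the iterate starts at $0$ and moves by at most $C/\sqrt T$ per round. It stays above $-1/2$ for $c\sqrt T$ rounds, while $\theta^*=-1$. Hence $R_T\ge c\sqrt T$.

\subsection{The term $Q$}

Let $a=\min\{G_0/2,\epsilon/3\}$ and $\sigma^2=\epsilon^2+4a^2/(1+\beta)^2$, and choose $a'\in(a\epsilon/\sigma,a)$. For an even $n$, repeat the following period: $n$ slopes alternating between $0$ and $2a$, then $n$ slopes equal to $-a'$.

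Here $|r_t|\le3a\le\epsilon$, so $D_t\le1$. By Lemma~\ref{lem:nu}(b), $\nu_t\to\infty$ and $\tau_t\to\gamma$. Therefore $(m_t,v_t)$ differs by $o(1)$ from the solution of the EMA recursion obtained by setting $\tau=\gamma$.

In the first half of a period, that solution approaches the cycle $m=a\pm a\gamma/(1+\beta)$, $v=\sigma^2$ geometrically. In the second half, it approaches $(-a',\epsilon^2)$ geometrically. Its values of $m/\sqrt v$ thus sum over a period to $n(a/\sigma-a'/\epsilon)+O(1)$, with an error bounded uniformly in $n$. Fix $n$ so large that this is at most $-1$. In each sufficiently late period, starting at time $s$, we then have $\sum_t\alpha_t\eta_t\le-\alpha_s/2$.

If projection at $+1$ does not occur in such a period, the iterate gains at least $\alpha_s/2$. If it does occur, the period ends within $C\alpha_s$ of $1$. Since $\alpha_s\to0$ and the gains are not summable, $\theta_t\to1$. The mean slope is $(a-a')/2>0$, so the regret after $T'$ rounds is $(a-a')T'+o(T')$ per coordinate.

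Use this sequence for $T'=\min\{T,\lfloor Q/(9da^2)\rfloor\}$ rounds and zero losses afterwards. Then $Q_T\le Q$, and $R_T\ge c\min\{T,Q\}$ once $T'$ exceeds a constant. Smaller $Q$ is covered by the term $\sqrt T$.

\subsection{The term $K\sqrt T/\ln T$}

Use the constant slope $G_0$. Then $Q_T=0$, and every round has nonnegative regret. Start the following cycle at a time $t\ge T/2$ at which $X\le X_*$.
\begin{enumerate}
\item Supply $g=m-\sqrt{2v}$. Then $D=2$, $(1+c)v\le v'\le3v$ and $m'\le m-c\sqrt v$. After $O(\ln T)$ such rounds, $m\le-T$ and $X\le T^C$.
\item Supply $g=m$. This keeps $m$ fixed and multiplies $v-\epsilon^2$ by $\beta$. After $O(\ln T)$ such rounds, $v\le2\epsilon^2$. For large $T$ the resulting iterate equals $1$.
\item Supply the true gradient for $\lfloor c\sqrt T\rfloor$ rounds. Since $m\le G_0$, the iterate decreases by at most $C/\sqrt T$ per round, and it stays nonnegative if $c$ is small. By Lemma~\ref{lem:potential}, $X\le X_*$ holds again after $O(\ln T)$ of these rounds.
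\end{enumerate}
A cycle uses at most $C\ln T$ outliers, lasts $O(\sqrt T)$ rounds, and costs at least $c\sqrt T$. We can run $\min\{\lfloor K/(C\ln T)\rfloor,\lfloor c\sqrt T\rfloor\}$ cycles. The case $K<C\ln T$ is covered by the term $\sqrt T$. This proves Theorem~\ref{th:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:break}}

For a fixed loss with Lipschitz gradient, a regular round contributes $O(\alpha_t^2)$ to $Q_T$ and an irregular round contributes $O(1)$. Thus $Q_T=O((1+K)\ln T)$, and Theorem~\ref{th:upper}(b) gives the first claim. The preceding construction gives the second.

For the third, take $f_t(\theta)=G\theta$ on $[-1,1]$, $\theta_1=0$ and $g_1=-G\beta_1^{-T}/(1-\beta_1)$. The EMA of the gradients is negative for all $t\le T$. Hence $\theta_t\ge0$ throughout, and $R_T\ge GT$. \qed

\section{Proof of the regret bound with noise}\label{ap:noise}

\subsection{Preliminary}

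Let $P$ be the Markov kernel of \eqref{eq:m}--\eqref{eq:nu} with input $g=\xi$. For a state $z=(m,v,\nu)$ and $x\in\R^d$, write $z+x=(m+x,v,\nu)$. Define
\[
Z=1+M\Lambda\quad\text{under (LT)},\qquad Z=1+M\Lambda+\nu\quad\text{under (HT)},\qquad H=(Z+\rho)^{12}.
\]
We choose $M$ so large that $Z'\le Z-3$ whenever Lemma~\ref{lem:potential}(c) applies. A bounded translation changes $Z$ and $\rho$ by bounded amounts, and changes $X$ and $H$ by bounded factors. We write $\|\cdot\|_N$ for the $L^N$ norm. Constants may now also depend on $N$.

\begin{lemma}[Moments]\label{lem:moments}
Consider one update with $g=\mu+\xi$, where $|\mu|\le G$.
\begin{enumerate}
\item[(a)] For all large $N$, $\E(\rho')^N\le\frac12\beta^2\rho^N+C$.
\item[(b)] For every integer $N\ge1$, $\|Z'\|_N\le Z+C$. There is $Z^*$ such that $\|Z'\|_N\le Z-1$ when $Z>Z^*$.
\item[(c)] For every $N$, $\sup_t\E(Z_t+\rho_t)^N\le C$, both for AdaTerm and for the chain $P$ started at $z_\circ$.
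\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\rho\ge1$, Lemma~\ref{lem:rho} gives $\E(\rho')^N\le\big((1-c)^N+C^N\Pr(|g|>c_0\rho)\big)\rho^N$. Take $N$ large and then $\rho$ large. For bounded $\rho$, the value $\rho'$ is bounded.

(b) By Lemmas~\ref{lem:nu}(a) and~\ref{lem:potential}(b), $Z'\le Z+J$, where $J=C(1+\ln(1+|\xi|))$ has all moments. This proves the first claim. For the second, it suffices to show $\E(Z')^N\le Z^N-NZ^{N-1}$ for large $Z$.

Let $\zeta=-3$ on the event $X\ge2+2A(G+|\xi|)^2/\epsilon^2$, and $\zeta=J$ otherwise. Then $Z'\le Z+\zeta$, and $\E\zeta\le-2$ once $X$ exceeds some constant $X^*$. In that case,
\[
\E(Z')^N\le Z^N-2NZ^{N-1}+CZ^{N-2}.
\]
This settles (LT), where large $Z$ forces large $X$.

Under (HT), there remains the case where $X\le X^*$ and $Z$ is large, so that $Z/2\le\nu\le Z$. On an event $\{|\xi|>C\sqrt\nu\}$ we have $D\ge2\nu$. Lemmas~\ref{lem:nu}(c) and~\ref{lem:potential}(b) then give $Z'\le(1-c)Z$. Hence
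\[
\E(Z')^N\le Z^N+CZ^{N-1}-c\Pr(|\xi|>C\sqrt Z)\,Z^N .
\]
The claim follows because $Z\Pr(|\xi|>C\sqrt Z)\to\infty$.

(c) The bound for $\rho_t$ follows from (a). Enlarge $Z^*$ so that $Z_0\le Z^*$. For fixed $t$, the events
\[
B_{s,t}=\{Z_s\le Z^*,\ Z_j>Z^*\text{ for }s<j<t\},\qquad 0\le s<t,
\]
form a partition. By (b), Minkowski's inequality and induction on $t$, $\E[(Z_t+t-s-1)^N;B_{s,t}]\le C$. As $Z_t\ge1$, for $N\ge2$ this gives $\E[Z_t^{N-2};B_{s,t}]\le C(t-s)^{-2}$. Sum over $s$.
\end{proof}

Define $\phi_i(z)=v_i^{-1/2}$ and $\psi_i(z)=m_iv_i^{-1/2}$, and the centered states
\[
z_t=(m_t-\mu_t,v_t,\nu_t),\qquad \hat z_t=(m_t-\mu_{t+1},v_t,\nu_t).
\]
The update commutes with translations. Hence, given $\xi_1,\dots,\xi_t$, the state $z_{t+1}$ has law $P(\hat z_t,\cdot)$. The next lemma is proved in the three subsections that follow it.

\begin{lemma}[Poisson equation]\label{lem:poisson}
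There are constants $h_1,\dots,h_d>0$ with the following property. For each $i$ and each $\varphi\in\{\phi_i-h_i,\psi_i\}$, some function $u$ on $\mathcal S$ satisfies
\begin{gather*}
|u(z)|\le CH(z),\qquad |u(z+x)-u(z)|\le CH(z)|x|\quad(|x|\le2G),\\
\sum_{t\le T}\E\,|(u-Pu-\varphi)(\hat z_t)|\le C\sqrt T .
\end{gather*}
\end{lemma}

\subsection{Minorization of the statistics}

\begin{lemma}\label{lem:small}
For every compact $\mathcal K\subset\mathcal S$, there are an integer $n_0$, a ball $\mathcal B\subset\R^{2d+1}$ and $c>0$ such that $P^{n_0}(z,\cdot)\ge c\operatorname{Leb}(\cdot\cap\mathcal B)$ for all $z\in\mathcal K$.
\end{lemma}

\begin{proof}
\emph{Step 1: three inputs of full rank.} Parametrize three consecutive inputs by their innovations $\mathbf r=(r_1,r_2,r_3)\in\R^{3d}$, and put $s=1/\nu$. For bounded $(m,v,\mathbf r)$ and small $s$, the maximum in~\eqref{eq:v} equals $\epsilon^2$, the floor on $w$ is inactive, and $\Omega=\Omega_0$. Then $\tau=\gamma/(1+sD)$, and expanding~\eqref{eq:nu} gives
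\[
\nu'=\nu+c_\nu+\frac{\gamma s}{\Omega_0}\Big(1-\unu-\frac{(D-1)^2}{2}\Big)+s^2S(s,D),
\]
with $S$ smooth near $s=0$. Consequently,
\[
\Phi(m,v,s;\mathbf r)=\big(m_3,\ v_3,\ \nu(\nu_3-\nu-3c_\nu)\big)
\]
extends smoothly to $s=0$. At $s=0$ we have $\tau=\gamma$, and the last component is a nonconstant affine function of $U=\sum_{j=1}^3(D_j-1)^2$.

Take $(m,v,s)=(0,\epsilon^2\one,0)$ and $\mathbf r=(0,x\one,x\one)$ with $x>0$. The pair $(v_3,U)$ depends only on the squares $r_{j,i}^2$, so $\partial_{r_1}(m_3,v_3,U)=(\gamma I,0,0)$. As $x\to0$, the derivatives of $(v_3,U)$ with respect to $r_{2,i}^2$ and $r_{3,i}^2$ tend to
\[
\big(\gamma\beta\mathbf e_i,\,-2/(d\epsilon^2)\big)\quad\text{and}\quad\big(\gamma\mathbf e_i,\,-2/(d\epsilon^2)\big).
\]
These vectors span $\R^{d+1}$ because $\beta\ne1$. Thus $\partial_{\mathbf r}\Phi$ is onto for some small $x$.

By the implicit function theorem, there are a neighborhood $\mathcal N$ of $(0,\epsilon^2\one,0)$ and a bounded continuous choice $\mathbf r(m,v,s)$ on $\mathcal N$ for which $(m_3,v_3)$ equals a fixed pair $(m_*,v_*)$ and $\partial_{\mathbf r}\Phi$ is onto. For $s>0$, $\partial_{\mathbf r}(m_3,v_3,\nu_3)$ is then onto as well.

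\emph{Step 2: a common endpoint.} From $z\in\mathcal K$, apply $n$ zero inputs, then one input $y\one$ with $y\in[0,n]$, then $\lceil\sqrt n\rceil$ zero inputs. All estimates below are uniform in $z$ and $y$.

During the first block, $Y$ is nonincreasing and $D\le Y/\epsilon^2$, so $Y\to0$ geometrically by Lemma~\ref{lem:potential}(a). Lemma~\ref{lem:nu}(b) gives $\nu_n=c_\nu n+o(n)$. After the input $y\one$ we have $\Lambda\le C\ln n$. By Lemma~\ref{lem:potential}(c), $X<2$ after $O(\ln n)$ further steps. From then on $D\le1$, $Y$ decays geometrically, and $\nu$ increases linearly. For large $n$, the resulting triple $(m,v,1/\nu)$ therefore lies in $\mathcal N$, and we append the three inputs of Step~1.

The final value of $\nu$ is continuous in $y$. For $y=0$, it is $c_\nu n+o(n)$. For $y=n$, the middle input has $D\ge cn^2$, so by Lemma~\ref{lem:nu}(c) the final value is at most $(1-c_1)c_\nu n+o(n)$. Fix a large $n$. By the intermediate value theorem, every $z\in\mathcal K$ can be steered in $n_0=n+\lceil\sqrt n\rceil+4$ steps to the same point $z_*=(m_*,v_*,(1-c_1/2)c_\nu n)$.

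\emph{Step 3: densities.} Fix $z$, and let $z^-$ be the state on its path before the last three inputs. The map from inputs to innovations is triangular with unit Jacobian, so $\mathbf r$ has a positive density that is jointly continuous in $\mathbf r$ and the starting state. Complete $(m_3,v_3,\nu_3)$ to local coordinates using $d-1$ coordinates of $\mathbf r$. A change of variables shows that $P^3(z',\cdot)$ dominates a positive multiple of Lebesgue measure on a ball centered at $z_*$, uniformly for $z'$ in a neighborhood of $z^-$.

The update is continuous and $p>0$. Hence this neighborhood is reached in $n_0-3$ steps with probability bounded below, uniformly over starting points near $z$. A finite cover of $\mathcal K$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson} under (HT)}

\paragraph{Coupling}
Let $N=12$. Run two independent copies of $P$ from $z$ and $\tilde z$, and put $W=(Z^N+\tilde Z^N)^{1/N}$. Lemma~\ref{lem:moments}(b) gives $\E(W')^N\le W^N-W^{N-1}+C$. Thus $\|W'\|_N\le W-1/(2N)$ outside a sublevel set of $W$. By Minkowski's inequality, $(W_k+k/(2N))^N$ is a supermartingale until that set is hit. The hitting time therefore has $L^N$ norm at most $2NW_0$.

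Under (HT), the sublevel sets of $Z$ are compact. At the hitting time, Lemma~\ref{lem:small} lets us couple the next $n_0$ steps so that the copies meet with probability at least $c$. If they do not, we repeat the procedure. After an attempt, $W$ has bounded $N$-th moment. The $j$-th attempt and the return following it thus take a time whose $N$-th moment is at most $C(1-c)^{j-1}$, where the time is zero if the copies have already met. Summing the $L^N$ norms, we find that the meeting time $\sigma$ satisfies
\begin{equation}\label{eq:couple}
\Pr(\sigma>k)\le C\big(Z(z)+Z(\tilde z)\big)^{12}k^{-12}.
\end{equation}

\paragraph{Decay}
Negating all inputs from $z_\circ$ negates $m_k$ and preserves $v_k$. By symmetry of the noise, $P^k\psi_i(z_\circ)=0$. Averaging~\eqref{eq:couple} with $z=z_\circ$ over $\tilde z\sim P(z_\circ,\cdot)$ gives $|P^{k+1}\phi_i(z_\circ)-P^k\phi_i(z_\circ)|\le Ck^{-12}$. Let $h_i=\lim_kP^k\phi_i(z_\circ)$. Since $\phi_i\ge\exp(-\Lambda)/\epsilon$, Jensen's inequality and Lemma~\ref{lem:moments}(c) give $h_i>0$.

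We have $|\varphi|\le C(1+\rho)$, and $P^k\rho^2\le C(1+\rho)^2$ by Lemma~\ref{lem:moments}(a). Compare $z$ with $z_\circ$ using~\eqref{eq:couple} and the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:decay}
|P^k\varphi(z)|\le CH(z)k^{-6}\qquad(k\ge1).
\end{equation}

\paragraph{Regularity}
Let $z^{(k)}$ be the state reached from $z$ with inputs $\xi_1,\dots,\xi_k$. Translating all inputs by $x$ gives
\[
P^k\varphi(z+x)=\E\Big[\varphi(z^{(k)}+x)\prod_{j=1}^k\frac{p(\xi_j+x)}{p(\xi_j)}\Big].
\]
The function $\varphi$ is affine in $m$ with slope at most $1/\epsilon$, and $\ln p$ has two bounded derivatives. We may therefore differentiate twice under the expectation, obtaining $\|\nabla_m^2P^k\varphi\|\le Ck^2H$. Taylor's formula with increment $k^{-4}$, together with~\eqref{eq:decay}, gives
\[
|\nabla_mP^k\varphi|\le CH\,(k^{-6}k^4+k^2k^{-4})\le CHk^{-2}.
\]
Hence $u=\sum_{k\ge0}P^k\varphi$ satisfies the first two bounds of the lemma, and $u-Pu=\varphi$ exactly. \qed

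\subsection{Proof of Lemma~\ref{lem:poisson} under (LT)}

We may assume that $q=2+b$ with $0<b\le1$.

\paragraph{Growth of the degrees of freedom}
Fix $N\ge8$ for which Lemma~\ref{lem:moments}(a) holds. We first show that AdaTerm satisfies
\begin{equation}\label{eq:transient}
\sum_{t\ge0}\E\big[(1+\rho_t^N)\nu_t^{-1-b}\big]\le C.
\end{equation}
Lemma~\ref{lem:nu}(a) gives $\nu'\ge\beta\nu$ and $(\nu'/\nu)^{-b}\le1-c/\nu+C\chi$. As $\kappa^2\le\kappa^{q/2}$, it also gives $\E\chi\le C\min\{1,(1+\rho^N)\nu^{-q/2}\}$. Thus $F=\nu^{-b}+\varsigma\nu^{-1-b}\rho^N$ satisfies
\[
\E F'-F\le\nu^{-1-b}\Big[-c+C\varsigma-\frac\varsigma2\rho^N+C\min\{\nu,(1+\rho^N)\nu^{-b/2}\}\Big].
\]
Choose $\varsigma>0$ small, then $\nu^*$ large, then $\rho^*$ large. Outside $\mathcal C=\{\nu\le\nu^*,\rho\le\rho^*\}$, the right side is at most $-c(1+\rho^N)\nu^{-1-b}$. On $\mathcal C$ it is bounded. It therefore suffices to bound the expected number of visits to $\mathcal C$.

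Because $p$ is positive and continuous, each input satisfies $|g|\le c_0/4$ with conditional probability at least $c$. Suppose that $n$ consecutive inputs do so after a visit to $\mathcal C$. By Lemma~\ref{lem:rho}(b,c), after a bounded number of them $\rho$ is at most $1/2$ and remains so. From then on $D\le1$, and $\nu$ gains at least $c$ per step. For a large fixed $n$, the final state has $F\le\frac12(\nu^*)^{-b}$.

Now $F$ is a nonnegative supermartingale until the next visit, and $F\ge(\nu^*)^{-b}$ on $\mathcal C$. The probability of returning is thus at most $1/2$. So each visit is followed by at most $n$ further visits with conditional probability bounded below. This proves~\eqref{eq:transient}.

\paragraph{The Gaussian limit}
Let $P_\infty$ be the kernel of
\[
m'=m+\gamma r,\qquad v_i'=\beta v_i+\gamma(r_i^2+\epsilon^2),\qquad r=\xi-m .
\]
The proofs of Lemmas~\ref{lem:rho} and~\ref{lem:moments}(a) apply to it unchanged. Put $\dist(z,\tilde z)=|m-\tilde m|+|\sqrt v-\sqrt{\tilde v}|$.

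Drive two copies by the same noise. Their $j$-th innovations differ by $\beta^{j-1}(\tilde m-m)$. Moreover, $\sqrt{v_{k,i}}$ is the Euclidean norm of the vector with entries $\beta^{k/2}\sqrt{v_i}$, $\epsilon\sqrt{1-\beta^k}$ and $(\gamma\beta^{k-j})^{1/2}r_{j,i}$ for $1\le j\le k$. By the triangle inequality, the distance after $k$ steps is at most $C\beta^{k/2}\dist(z,\tilde z)$. Since $|\varphi(z)-\varphi(\tilde z)|\le C(1+\rho(z))\dist(z,\tilde z)$, it follows that
\begin{equation}\label{eq:contract}
|P_\infty^k\varphi(z)-P_\infty^k\varphi(\tilde z)|\le C\beta^{k/2}(1+\rho(z))\dist(z,\tilde z).
\end{equation}

As before, $P_\infty^k\psi_i(z_\circ)=0$, and $P_\infty^k\phi_i(z_\circ)$ converges to a limit $h_i$, now geometrically. This limit is positive by Jensen's inequality, because $\E v_{k,i}$ is bounded. Comparing with $z_\circ$, where $\rho=0$, we get $|P_\infty^k\varphi|\le C\min\{1+\rho,\beta^{k/2}\sqrt X\}$. Hence $u=\sum_{k\ge0}P_\infty^k\varphi$ solves $u-P_\infty u=\varphi$ and satisfies
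\[
|u|\le C(1+\rho)(1+\ln X)\le CH,\qquad |u(z)-u(\tilde z)|\le C(1+\rho(z))\dist(z,\tilde z).
\]

\paragraph{The residual}
We have $u-Pu-\varphi=(P_\infty-P)u$. Let $z'$ and $z'_\infty$ be the two updates of $z$ with the same input. Since $\gamma-\tau\le\kappa$ and $1/\nu\le C\kappa$,
\[
|m'-m'_\infty|\le\kappa|r|,\qquad |v_i'-v'_{\infty,i}|\le C\kappa\,v'_{\infty,i}.
\]
Thus $\dist(z',z_\infty')\le C\kappa\sqrt X(1+|\xi|)$. Now use $\kappa\le((1+D)/\nu)^{(1+b)/2}$, the bound $1+D\le C(1+\rho)^2(1+|\xi|)^2$, Lemma~\ref{lem:rho}(a) and $\E|\xi|^{2+b}<\infty$. We obtain
\[
|(P_\infty-P)u|\le C(1+\rho)^3\sqrt X\,\nu^{-(1+b)/2}.
\]
The right side changes by a bounded factor between $\hat z_t$ and $(m_t,v_t,\nu_t)$.

Finally, $\E\tau\ge c(1+\rho)^{-2}$, so Lemma~\ref{lem:potential}(a) gives $\E X'\le X-cX(1+\rho)^{-2}+C$. Therefore $\sum_{t\le T}\E[X_t(1+\rho_t)^{-2}]\le CT$. By the Cauchy--Schwarz inequality and~\eqref{eq:transient}, the sum of the residuals is at most
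\[
C\Big(\sum_{t\le T}\E\frac{X_t}{(1+\rho_t)^2}\Big)^{1/2}\Big(\sum_{t\le T}\E\frac{(1+\rho_t)^8}{\nu_t^{1+b}}\Big)^{1/2}\le C\sqrt T .
\]
This completes the proof of Lemma~\ref{lem:poisson}. \qed

\subsection{Bound of the regret}

Since $R_T$ does not depend on $f_{T+1}$, set $f_{T+1}=f_T$. Let $\delta_t=\sup_{\mathcal F}|\nabla f_{t+1}-\nabla f_t|$ and $\omega_t=\alpha_t\rho_t+\delta_t$. On a box,
\[
|\theta_{t+1}-\theta_t|+|\mu_{t+1}-\mu_t|\le C\omega_t .
\]
Let $a_t$ be either $\theta_{t,i}-\theta_i^*$ or $\mu_{t,i}(\theta_{t,i}-\theta_i^*)$. As $\theta^*$ is deterministic, $a_t$ is adapted. It is bounded, and $|a_{t+1}-a_t|\le C\omega_t$.

Take $\varphi$ and $u$ from Lemma~\ref{lem:poisson}. Replacing $z_t$ by $\hat z_t$ changes each of them by at most $CH(z_t)\omega_t$. Also, $Pu(\hat z_t)$ is the conditional mean of $u(z_{t+1})$. By Lemma~\ref{lem:moments}(c), $\E[\omega_t(H(z_t)+H(z_{t+1}))]\le C(\alpha_t+\delta_t)$. Hence
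\[
\E\sum_{t\le T}a_t\varphi(z_t)=\E\sum_{t\le T}a_t\big(u(z_t)-u(z_{t+1})\big)+O(\sqrt T+V_T).
\]
The sum on the right equals $a_1u(z_1)-a_Tu(z_{T+1})+\sum_{t<T}(a_{t+1}-a_t)u(z_{t+1})$. The same moment bounds then give
\begin{equation}\label{eq:average}
\Big|\E\sum_{t\le T}a_t\varphi(z_t)\Big|\le C(\sqrt T+V_T).
\end{equation}

Projection onto an interval is nonexpansive, and $\alpha_t$ decreases. Expanding $(\theta_{t+1,i}-\theta_i^*)^2$ and summing, we obtain
\[
\E\sum_{t\le T}\eta_{t,i}(\theta_{t,i}-\theta_i^*)\le\frac C{\alpha_T}+\frac12\sum_{t\le T}\alpha_t\E\rho_t^2\le C\sqrt T .
\]
By the definition of $z_t$,
\[
h_i\mu_{t,i}=\eta_{t,i}-\mu_{t,i}\big(\phi_i(z_t)-h_i\big)-\psi_i(z_t).
\]
Multiply by $(\theta_{t,i}-\theta_i^*)/h_i$, sum over $t$ and $i$, and apply~\eqref{eq:average}. Convexity gives
\[
\E R_T\le\E\sum_{t\le T}\langle\mu_t,\theta_t-\theta^*\rangle\le C(\sqrt T+V_T).
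\]
The statements about $\nu_t$ follow from~\eqref{eq:transient} under (LT) and from Lemma~\ref{lem:moments}(c) under (HT). This proves Theorem~\ref{th:noise}. \qed

\end{document}
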